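# DAG LEARNING AT FINITE TOLERANCE: DISTANCE BOUNDS, FIRST-PASSAGE REPAIR, AND SCORE GAPS

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous DAG learners stop when an acyclicity residual falls below a tolerance $\eta$. We determine, up to a doubly logarithmic factor, how far an accepted matrix can be from a DAG. The result covers all $d\ge3$ nodes and all $\eta\le e^{-8}$, without assumptions on sparsity or edge weights. When $L=\log(1/\eta)$ lies between $\log d$ and $d$, the worst squared distance is, up to that factor, $(d/L)\log(e+d/L)$ for DAGMA and $d\log(e+d/L)$ for NOTEARS. For $L\ge d$ our bounds match up to constants. At a fixed tolerance, the DAGMA value is $(1/2-o(1))d$, while its domain alone guarantees $d/2$. For $L\le d$, the DAGMA lower bound holds for every exact residual that is holomorphic and bounded by $d$ on the operator-norm ball of radius $1/2$. The upper bounds come from a new inequality between feedback arc sets and total cycle weight. Its proof uses first-passage percolation and gives a repair algorithm with expected cubic running time. For least-squares scores with bounded condition number and $L\le d$, we also determine the worst gap between the relaxed and exact optima, up to the same factor.

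## 1 Introduction

Smooth exact constraints turn DAG learning into a continuous problem (Zheng et al., 2018; Bello et al., 2022). A solver minimizes

$$\mathcal L(W)+\mathcal R(W)+\Psi(h(W)),\tag{1}$$

where $\mathcal L$ is a data score, $\mathcal R$ is a regularizer, and $\Psi$ penalizes a residual $h$ that vanishes exactly on DAGs. The solver stops once $h(W)\le\eta$ and then removes edges until no cycle remains. Zheng et al. (2018) asked that the value of $h$ quantify the violation of acyclicity. Such a guarantee is needed to relate the matrix at which the solver stops to the graph that it reports.

Anonymous (2026) showed that minimal cycle completions determine the best local exponent in a bound of distance by residual. They left the constants and the neighborhoods of validity for further work. At the empty graph with all edges allowed, the bound for NOTEARS and DAGMA is $\operatorname{dist}\le K h^{1/(2d)}$. The power $h^{1/(2d)}$ is close to one until $h$ is exponentially small in $d$. This suggests that a useful stopping rule needs on the order of $d$ digits.

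Consider a cycle through all $d$ nodes with weights $1/2$. Its DAGMA residual is about $4^{-d}$, so detecting it does need that many digits. Yet one deletion repairs it. The quality of the reported graph depends on how much cyclic structure can hide below the tolerance at once, and on whether a cheap repair can be found. The local exponent answers neither question.

We answer both, up to a doubly logarithmic factor. Theorem 2.1 gives the worst distance as a function of dimension and tolerance. For DAGMA, a squared error of at most a small $\varepsilon\gg1/d$ per node needs about $\varepsilon^{-1}\log(\varepsilon d)$ digits. Thus no fixed tolerance works in all dimensions, but at fixed $\varepsilon$ the required number of digits is polylogarithmic in $d$. No suitably normalized analytic residual reduces this requirement by more than the doubly logarithmic factor (Theorem 2.2 and Corollary 2.3).

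The repair grows two random trees from one node, one forward and one backward. If the trees often met without exposing a light cut, the total weight of cycles would be large (Theorem 3.1). The choice of repair matters: thresholding can lose a constant amount per node even at tolerance $e^{-d}$ (Proposition 3.2). For well-conditioned least squares, the same algorithm controls the score of the reported DAG (Theorem 4.1). All of these are worst-case statements.

### 1.1 Related Work

**Constraints and tolerances.** The weak response of trace constraints to long cycles is well known (Bello et al., 2022; Nazaret et al., 2024). Wei et al. (2020) analyze gradient degeneracy, and Ng et al. (2022) give conditions for feasibility of limit points. The closest result is the local error bound of Anonymous (2026), who also observe that every positive tolerance accepts some cyclic matrix. Their analysis allows a fixed base DAG. Ours allows any edge to be deleted and is uniform in the dimension.

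**Repair.** Ng et al. (2024) study the effects of thresholding. Gillot & Parviainen (2022) combine continuous optimization with feedback arc set heuristics. We bound the cost of a repair in terms of the residual.

**Feedback arc sets.** Seymour (1995) proved that a fractional feedback set of size $\tau$ yields an integral one of size $O(\tau\log\tau\log\log\tau)$, and Even et al. (1998) made the argument algorithmic. Fox et al. (2010) find sparse cuts in digraphs without short cycles. Our recursion follows Seymour's, with cut thresholds modeled on the lopsided cuts of Bringmann et al. (2025). High-girth expanders are the standard lower-bound examples in this literature.

Those arguments grow shortest-path balls and charge cuts to edge volume. An accepted matrix may have complete support and arbitrarily large total weight, so they do not apply directly. Our new step is Lemma A.1, which finds a cut from a bound on total cycle weight and charges it to the number of nodes. Growing a tree with exponential clocks is a standard device in first-passage percolation (see Janson, 1999).

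## 2 How a Tolerance Controls Distance

**Accepted matrices.** Weight matrices are real and $d\times d$ with zero diagonal, and $W_{ij}$ is the weight of $i\to j$. Let $\mathcal D$ be the set of matrices with acyclic support. The NOTEARS and DAGMA residuals are

$$h_{\exp}(W)=\operatorname{tr}e^{W\circ W}-d,\qquad h_{\det}(W)=-\log\det(I-W\circ W).$$

The second is defined where the spectral radius of $W\circ W$ is below one. Other values of DAGMA's domain parameter follow by scaling. For a residual $H$, put

$$\Phi_H(d,\eta)=\sup\{\operatorname{dist}(W,\mathcal D)^2:\ \|H(W)\|\le\eta\},$$

with distance in the Frobenius norm. We write $\Phi_{\exp}$ and $\Phi_{\det}$ for the two standard cases.

Throughout, $d\ge3$, $0<\eta\le e^{-8}$, and

$$L=\log(1/\eta),\qquad g=\min\{d,\max\{L,\log d\}\},$$

$$\ell(x)=\log(e+x),\qquad \gamma(x)=\ell(x)\,\ell(\ell(x)).$$

The ratio $\gamma/\ell$ is the doubly logarithmic factor. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences. Running times count real arithmetic operations and random draws.

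**Theorem 2.1** (Distance at a finite tolerance). *For all $d\ge3$ and $0<\eta\le e^{-8}$,*

$$c\,\frac dg\,\ell\Big(\frac dg\Big)\eta^{1/d}\ \le\ \Phi_{\det}(d,\eta)\ \le\ C\,\frac dg\,\gamma\Big(\frac dg\Big)\eta^{1/d},\tag{2}$$

$$c\,d\,\ell\Big(\frac dg\Big)\eta^{1/d}\ \le\ \Phi_{\exp}(d,\eta)\ \le\ C\,d\,\gamma\Big(\frac dg\Big)\eta^{1/d}.\tag{3}$$

*Given an accepted matrix, a randomized algorithm deletes edges to obtain a DAG within the corresponding upper bound, in expected time $O(d^3)$. Moreover, $\Phi_{\det}(d,\eta)\le d/2$, and $\Phi_{\det}(d,\eta)/d\to1/2$ as $d\to\infty$ for every fixed $\eta$.*

**Three regimes.** Table 1 summarizes the theorem. In its first row, a small DAGMA residual gives asymptotically no better worst-case guarantee than membership in the domain. In its last row, the local exponent $1/(2d)$ appears, with optimal constant $K=\Theta(1)$ for DAGMA and $K=\Theta(\sqrt d)$ for NOTEARS. Between them, the DAGMA guarantee improves roughly in inverse proportion to the number of digits.

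Table 1: Worst squared distance to a DAG. Starred entries are lower bounds on the order of magnitude, tight up to the factor $\ell(\ell(d/g))$.

| Tolerance | DAGMA | NOTEARS |
|---|---|---|
| $\eta$ fixed, $d\to\infty$ | $(1/2-o(1))\,d$ | $d\log d$ (∗) |
| $\log d\le L\le d$ | $(d/L)\log(e+d/L)$ (∗) | $d\log(e+d/L)$ (∗) |
| $L\ge d$ | $\Theta(\eta^{1/d})$ | $\Theta(d\,\eta^{1/d})$ |

**Other residuals.** Comparing residuals at a common tolerance requires a normalization. Let $\mathcal H_d$ consist of the scalar or vector residuals that

- vanish exactly on the DAGs in their domain, and
- extend holomorphically to the complex zero-diagonal matrices with $\|W\|_{\rm op}<1/2$, with Euclidean norm at most $d$ there.

On this ball, the matrix $(|W_{ij}|^2)$ has row sums below $1/4$. It follows that $\mathcal H_d$ contains $h_{\exp}$, $h_{\det}$, and the vector of all cycle products studied by Anonymous (2026). We do not restrict the number of outputs or the cost of evaluation.

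**Theorem 2.2** (A limit for analytic residuals). *Every $H\in\mathcal H_d$ satisfies*

$$\Phi_H(d,\eta)\ge c\,\frac dg\,\ell\Big(\frac dg\Big)\eta^{2/d}.$$

*If $H$ is a nonnegative scalar, then $\eta^{2/d}$ can be replaced by $\eta^{1/d}$.*

DAGMA is therefore optimal among the nonnegative scalars in $\mathcal H_d$, up to the doubly logarithmic factor. For $L\le d$, the same holds in the whole class. The better local exponent of vector residuals matters only at exponentially small tolerances.

**Corollary 2.3** (Required precision). *Let $C/d\le\varepsilon\le c$. The condition $L\ge C\gamma(\varepsilon d)/\varepsilon$ guarantees $\Phi_{\det}(d,\eta)\le\varepsilon d$. Conversely, $\Phi_H(d,\eta)\le\varepsilon d$ requires $L\ge c\,\ell(\varepsilon d)/\varepsilon$ for every $H\in\mathcal H_d$. For NOTEARS with unrestricted weights, it requires $L\ge d\log(c/\varepsilon)$.*

Appendix B proves these statements. The upper bounds rest on the inequality of the next section.

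## 3 How to Repair an Accepted Matrix

Let $A$ be a nonnegative matrix with zero diagonal. Write $\operatorname{fas}(A)$ for the minimum, over all node orders, of the total weight of backward edges. Then

$$\operatorname{dist}(W,\mathcal D)^2=\operatorname{fas}(W\circ W).$$

For a simple directed cycle $Q$, let $|Q|$ be its length and $A^Q$ the product of its edge weights. Define

$$Z(A)=\max_v\sum_{Q\ni v}\frac{A^Q}{|Q|!},$$

where $v$ ranges over the nodes.

**Theorem 3.1** (Cycle weight controls feedback weight). *Let $A$ be a nonnegative $d\times d$ matrix with zero diagonal. If $Z(A)\le e^{-J}$ for some $J\ge2$, then*

$$\operatorname{fas}(A)\le C\,d\,\gamma(d/J)\,e^{-J/d}.\tag{4}$$

*One may take $C=1.4\times10^5$. A randomized algorithm finds an order satisfying this bound in expected time $O(d^3)$.*

**First-passage repair.** The algorithm splits the nodes recursively. Consider a block of $n\ge2$ nodes and positive thresholds $b_1,\dots,b_{\lfloor n/2\rfloor}$, which Eq. (8) specifies. Write $A(U,U^c)$ for the total weight of edges from $U$ to its complement in the block. Call the cut $(U,U^c)$ *light* if

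$$A(U,U^c)\le b_{\min\{|U|,\,n-|U|\}}.$$

A *trial* fixes a node $v$, sets $S=T=\{v\}$, and proceeds as follows.

1. At odd steps, inspect the cut $(S,S^c)$. At even steps, inspect $(T^c,T)$.
2. If the cut is light, return it. Otherwise, sample one of its edges with probability proportional to weight.
3. At an odd step, add the head of that edge to $S$. At an even step, add its tail to $T$. If that node already belongs to the other set, the trial fails instead.

Trials are repeated until one returns a cut $(U,U^c)$. We then place $U^c$ before $U$ and recurse on both parts.

A failed trial closes a cycle through $v$. With exponential edge lengths, heavy cuts make both trees grow quickly, so this cycle has a good chance of being short. On the other hand, $Z(A)$ bounds the probability that any short cycle passes through $v$. Comparing the two estimates shows that most trials succeed. Appendix A gives the proof.

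**Pruning by magnitude.** The usual repairs do not have this guarantee.

**Proposition 3.2** (Failure of magnitude pruning). *For every $d\ge16$, there is a matrix $W$ with $h_{\exp}(W)\le h_{\det}(W)\le e^{-d}$ and $\operatorname{dist}(W,\mathcal D)^2\le1/100$ on which each of the following repairs removes squared weight at least $d/6400$:*

*(i) any magnitude threshold that leaves a DAG;*

*(ii) any procedure that repeatedly deletes a smallest-magnitude edge of a remaining cycle.*

At this tolerance, the repair in Theorem 2.1 removes squared weight $O(1)$ from every matrix accepted by DAGMA.

## 4 Certifying the Score of a Repair

We now compare the problem that is solved with the problem that was intended. Let

$$F(W)=\tfrac12\operatorname{tr}\big((I-W)^\top\Sigma(I-W)\big)+\mathcal R(W),\qquad \kappa^{-1}I\preceq\Sigma\preceq I.$$

Any sample or population covariance with condition number at most $\kappa$ has this form after scaling. We assume that $\mathcal R(0)=0$ and that $\mathcal R$ does not increase when an entry is set to zero. The $\ell_1$ and $\ell_0$ penalties qualify. For NOTEARS, the role of $g$ is played by

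$$\tilde g=\min\{d,\max\{2L/\log L,\ \log d\}\}.$$

**Theorem 4.1** (Least-squares relaxation gap). *Let $d\ge3$ and $0<\eta\le e^{-8}$.*

*(i) For every such $F$, an accepted matrix $W$ can be turned into a DAG $W'$ by deleting edges, in expected time $O(d^3)$, so that*

$$F(W')-F(W)\le\begin{cases}C\sqrt\kappa\,(d/g)\,\gamma(d/g)\,\eta^{1/(2d)}&\text{if }h_{\det}(W)\le\eta,\\[2pt] C\kappa\,(d/\tilde g)\,\gamma(d/\tilde g)&\text{if }h_{\exp}(W)\le\eta.\end{cases}\tag{5}$$

*(ii) If $L\le d$, there is a score with $\kappa=2$ and $\mathcal R=0$ such that, simultaneously for all $H\in\mathcal H_d$,*

$$\min_{W\in\mathcal D}F(W)-\inf_{\|H(W)\|\le\eta}F(W)\ \ge\ c\,(d/g)\,\ell(d/g).\tag{6}$$

*If $2L/\log L\le d$, there is such a score for which Eq. (6) holds with $H=h_{\exp}$ and with $\tilde g$ in place of $g$.*

**What a tolerance certifies.** Repairing a global minimizer of the relaxed problem gives a DAG whose score is within the bound (5) of the exact optimum. For fixed $\kappa$, DAGMA thus needs $O(\varepsilon^{-1}\log d\log\log d)$ digits for a score error of $\varepsilon\gg1/d$ per node. Bounded conditioning also helps NOTEARS, which then behaves like DAGMA with about $L/\log L$ digits in place of $L$.

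The theorem applies to Eq. (1) as well. If $\Psi(h)=\alpha h$, every matrix whose objective is at most that of the empty graph has $h\le d/(2\alpha)$.

**Bad matrices can be optimal.** For the score in Eq. (6), the function $\sqrt{2F}$ is $1$-Lipschitz, and its minimum over $\mathcal D$ is at most $\sqrt d$. A matrix that beats every DAG by $\Delta$ is therefore at distance at least $\Delta/\sqrt d$ from $\mathcal D$. When $\eta\ge1/d$, Eq. (6) gives $\Delta\ge cd$. Every global minimizer of that relaxed problem then has squared distance $\Omega(d)$ from all DAGs.

## 5 Discussion

**What connects the bounds.** Both the distance and the score loss are controlled by a feedback arc set problem whose cycles have small total weight. Sparse digraphs without short cycles come within a doubly logarithmic factor of the worst case, even though accepted matrices may be dense.

**What remains unresolved here.** We do not close the gap between $\ell$ and $\gamma$. The same factor separates the upper and lower bounds in Seymour (1995) and Bringmann et al. (2025). Our constants are not optimized, and they are too large to set a numerical tolerance at benchmark sizes. Finally, the covariances in Theorem 4.1(ii) come from cyclic linear models. The lower bound concerns score optimization and does not rule out better behavior for data from an equal-variance DAG.

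## 6 Conclusion

A tolerance controls average distance to a DAG long before the local exponent takes effect. For DAGMA, fixed accuracy per node requires a number of digits that is logarithmic in the dimension, up to a doubly logarithmic factor. No residual in $\mathcal H_d$ does substantially better. First-passage repair attains the guarantee, both for distance and for well-conditioned least squares, whereas magnitude pruning can fail to attain it.

---

**Appendix guide.** Appendix A proves Theorem 3.1. Appendix B proves the results of Section 2 and Proposition 3.2. Appendix C proves Theorem 4.1.

## A Proof of the Cycle-Weight Inequality

### A.1 The probability of a failed trial

Consider a trial on $n\ge2$ nodes. Before step $m$, we have $S\cap T=\{v\}$ and $|S\cup T|=m$. There are therefore at most $n$ steps. The set grown at step $m$ has $\lceil m/2\rceil\le n-1$ nodes, so the smaller side of the inspected cut has size

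$$k_m=\min\{\lceil m/2\rceil,\lfloor n/2\rfloor\}.$$

Each value occurs at most three times among $k_1,\dots,k_n$.

**Lemma A.1** (First-passage bound). *Let $\mu\ge0$ satisfy $\sum_{m=1}^n(b_{k_m}+\mu)^{-1}\le1/2$. Then*

$$\Pr(\text{the trial fails})\le2Z(A)\prod_{m=1}^n\Big(1+\frac{\mu}{b_{k_m}}\Big).$$

*Proof.* Give each edge $e$ of positive weight an independent exponential budget $\tau_e$ of rate $A_e$. To sample from an inspected cut, decrease the remaining budgets of all its edges at unit speed, and select the first edge to be exhausted.

Suppose the trial continues after this selection. Either the selected edge has both ends in $S$ and its head outside $T$, or it has both ends in $T$ and its tail outside $S$. This remains true, so the edge lies in no later inspected cut. By memorylessness, the selected sequence has the law described in Section 3. Conditional on that sequence, the step durations are independent exponentials whose rates are the weights of the inspected cuts.

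Let $\Theta$ be the total duration. In a failed trial, the rate at step $m$ exceeds $b_{k_m}$. Hence

$$\Pr(\text{fail},\ \Theta\le1)\ge p\,\Pr(\text{fail}),\qquad p=\Pr\Big(\sum_{m=1}^nX_m\le1\Big),\tag{7}$$

where the $X_m$ are independent exponentials of rates $b_{k_m}$.

Before the last step, the selected edges form a tree on $S$ directed away from $v$ and a tree on $T$ directed toward $v$. On failure, the last edge $i\to j$ has $i\in S$ and $j\in T$. Together with the tree paths from $v$ to $i$ and from $j$ to $v$, it forms a simple cycle $Q$. All edges of $Q$ have been exhausted.

At every step, the current set $S$ meets $Q$ in a path starting at $v$, and the current set $T$ meets $Q$ in a path ending at $v$. Each inspected cut thus contains at most one edge of $Q$. At most one budget on $Q$ decreases at any time, and so

$$\sum_{e\in Q}\tau_e\le\Theta.$$

For a fixed cycle $Q$, the joint density of its budgets is at most $A^Q$. The simplex on which they sum to at most one has volume $1/|Q|!$. A union bound over the cycles through $v$ shows that the left side of Eq. (7) is at most $Z(A)$.

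It remains to bound $p$. The joint density of the $X_m$ is pointwise at least $\prod_m b_{k_m}/(b_{k_m}+\mu)$ times the density with rates $b_{k_m}+\mu$. Under the latter rates the sum has mean at most $1/2$. Markov's inequality gives

$$p\ge\frac12\prod_m\frac{b_{k_m}}{b_{k_m}+\mu}.\qquad\square$$

### A.2 Choice of thresholds

Fix $d$ and $J$ as in Theorem 3.1. Put $K_0=10^4$ and $\Lambda=\ell(\ell(d/J))\ge1$. On a block of $n\le d$ nodes, use

$$b_k=K_0\Lambda\,e^{1-J/n}\,k\,\omega_k,\qquad \omega_k=\begin{cases}1,&k\le J,\\ \log(n/k),&k>J.\end{cases}\tag{8}$$

**Lemma A.2** (A trial usually succeeds). *If the block satisfies $Z(A)\le e^{-J}$ with $J\ge2$, a trial with these thresholds fails with probability less than $1/2$.*

*Proof.* First suppose that $J\le n$, so that $b_k\ge K_0\Lambda k\omega_k$. Split the integers in $(J,n/2]$ among the intervals $(n/2^{i+1},n/2^i]$, where $1\le i\le\log_2(n/J)$. On the $i$th interval, $\sum1/k\le1$ and $\log(n/k)\ge i\log2$. Therefore

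$$\sum_{J<k\le n/2}\frac1{k\log(n/k)}\le\frac1{\log2}\sum_{1\le i\le\log_2(n/J)}\frac1i\le4\Lambda.$$

It follows that $\sum_{m:\,k_m>J}1/b_{k_m}\le12/K_0$.

Take $\mu=12J$. Then

$$\sum_m\frac1{b_{k_m}+\mu}\le\frac{3J}{\mu}+\frac{12}{K_0}\le\frac12.$$

Use $\log(1+x)\le\sqrt x$ when $k_m\le J$, and $\log(1+x)\le x$ otherwise. This gives

$$\sum_m\log\Big(1+\frac\mu{b_{k_m}}\Big)\le3\sum_{k\le J}\sqrt{\frac{12J}{K_0k}}+\frac{144J}{K_0}\le\Big(6\sqrt{\frac{12}{K_0}}+\frac{144}{K_0}\Big)J\le\frac J4.$$

By Lemma A.1, the failure probability is at most $2e^{-3J/4}<1/2$.

Now suppose that $J>n$. Multiply $A$ and all thresholds by $t=e^{J/n-1}>1$, which leaves the trial unchanged. Cycles have at most $n$ edges, so $Z(tA)\le t^ne^{-J}=e^{-n}$. The new thresholds are $K_0\Lambda k\ge K_0k$. The preceding calculation applies with $n$ in place of $J$, and its sum over large $k$ is empty. $\square$

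### A.3 Summing the cuts

*Proof of Theorem 3.1.* Passing to a principal submatrix cannot increase $Z$, so Lemma A.2 applies to every block. Define the increasing function $u(n)=\ell(n/J)e^{-J/n}$. We claim that

$$u(n)-u(k)\ge\tfrac15e^{-J/n}\omega_k\qquad(1\le k\le n/2).\tag{9}$$

If $k\le J$, then $J/k-J/n\ge1/2$. Hence

$$u(k)\le\ell(1)e^{-1/2}e^{-J/n}\le\tfrac45e^{-J/n},$$

while $u(n)\ge e^{-J/n}$. If $k>J$, then

$$\frac{e+n/J}{e+k/J}\ge1+\frac{n/k-1}{4}\ge(n/k)^{1/4}.$$

Thus $u(n)-u(k)\ge e^{-J/n}(\ell(n/J)-\ell(k/J))\ge\frac14e^{-J/n}\log(n/k)$. This proves Eq. (9).

Let $P(n)=5eK_0\Lambda\,n\,u(n)$. Since $u$ is increasing,

$$P(n)-P(k)-P(n-k)\ge5eK_0\Lambda\,k\,(u(n)-u(k))\ge b_k.$$

When $U^c$ is placed before $U$, the backward edges between the two parts are exactly those of the light cut. By induction, the backward weight in a block of $n$ nodes is at most $P(n)$. Taking $n=d$ gives Eq. (4), because $5eK_0<1.4\times10^5$.

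For each node, maintain its total weight from $S$ and its total weight to $T$. A step then takes time $O(n)$, and a trial takes time $O(n^2)$. There are $d-1$ splits, each needing at most two trials in expectation. $\square$

## B Proofs of the Distance Bounds

We use three elementary facts. The function $\gamma$ is increasing, with $\gamma(4x)\le C\gamma(x)$. Also $\gamma(d)\le C\gamma(d/\log d)$. Finally,

$$(d/q)\,\ell(d/q)\ge cd\qquad\text{whenever }1\le q\le32\log d.\tag{10}$$

### B.1 Upper bounds in Theorem 2.1

Put $A=W\circ W$.

**NOTEARS.** The entry $(A^k)_{vv}$ is at least the total weight of the simple $k$-cycles through $v$. Hence $Z(A)\le h_{\exp}(W)$. Theorem 3.1 with $J=L$ gives the upper bound in Eq. (3), since $\gamma(d/L)\le C\gamma(d/g)$.

**DAGMA.** We have $h_{\det}(W)=\sum_k\operatorname{tr}(A^k)/k\ge\sum_QA^Q$. Since $t^k/k!\le e^t$, it follows that $Z(tA)\le e^{t-L}$ for $t>0$. Apply Theorem 3.1 to $tA$, with $t=\min\{L/2,d\}$ and $J=L-t\ge L/2$. Dividing by $t$ gives

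$$\operatorname{fas}(A)\le C\,(1+d/L)\,\gamma(d/L)\,\eta^{1/d}.\tag{11}$$

This proves the upper bound in Eq. (2) when $L\ge\log d$.

**The bound from the domain.** The vector $y=(I-A)^{-1}\mathbf1$ is positive and satisfies $\sum_jA_{ij}y_j/y_i<1$ for every $i$. Order the nodes by decreasing $y_i$. A backward edge $i\to j$ has $y_j/y_i\ge1$, so the backward weight is at most $d$. If $L<\log d$, then $\eta^{1/d}\ge1/e$, and Eq. (10) shows that this order satisfies Eq. (2). It is computed in time $O(d^3)$.

To obtain $d/2$, order the nodes by decreasing $\log y_i+E_i$, with independent unit exponentials $E_i$. For every real $x$, we have $\Pr(E_j-E_i>x)\le e^{-x}/2$. Thus $i\to j$ is backward with probability at most $y_j/(2y_i)$. The expected backward weight is at most $d/2$. $\square$

### B.2 Digraphs without short cycles

For a digraph, $\operatorname{fas}$ refers to its adjacency matrix.

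**Lemma B.1** (Subdivided expanders). *Let $d\ge3$ and $\log d\le q\le d$. There is a digraph $\Gamma$ on $d$ nodes with in- and out-degrees at most three, no two-cycles, no cycles shorter than $q$, and*

$$\operatorname{fas}(\Gamma)\ge c\,(d/q)\,\ell(d/q).$$

*Proof.* Put $x=d/q$. If $x$ is below a sufficiently large absolute constant, a directed $d$-cycle suffices.

Otherwise, we use the following theorem of Lubotzky et al. (1988). For every sufficiently large prime $p\equiv1\pmod4$, there is a connected $6$-regular graph on $p(p^2-1)$ or $p(p^2-1)/2$ vertices, with girth at least $2\log_5p$ and second largest adjacency eigenvalue at most $2\sqrt5$.

Ratios of consecutive primes in this progression tend to one. With $N=x\log x/100$, we can therefore choose such a graph on $n\in[N/4,N]$ vertices. Its girth is at least $(\log n)/3$. Also $x\le n\le d$, so $\log x\le\log n\le q$.

Orient the graph along an Euler tour. In any vertex order, let $U$ be the first $\lfloor n/2\rfloor$ vertices. By the eigenvalue bound, the number of edges between $U$ and $U^c$ is at least

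$$(6-2\sqrt5)\,|U||U^c|/n\ge n/3.$$

The orientation is balanced, so half of these edges point backward. Every feedback arc set thus has at least $n/6$ edges.

Replace each edge by a directed path of $s=\lceil3q/\log n\rceil\le4q/\log n$ edges. This preserves the minimum size of a feedback arc set and makes every cycle at least $q$ long. The number of nodes is at most $3ns\le12qN/\log x\le d$. Add isolated nodes to reach $d$. Finally, $n/6\ge x\log x/2400$. $\square$

### B.3 Lower bounds

Let $B$ be the adjacency matrix from Lemma B.1 with $q=g$. Then $\|B\|_{\rm op}\le3$ and $\operatorname{tr}B^k\le d\,3^k$, and $\operatorname{tr}B^k=0$ for $k<g$. We have $g\ge\log d$, and either $g=d$ or $g\ge L$. Consequently

$$d^{1/g}\le e,\qquad \eta^{1/g}\ge\eta^{1/d}/e.\tag{12}$$

*Lower bounds in Theorem 2.1.* Put $\theta=\eta^{1/g}/(2e)$, so that $d\sum_{k\ge g}\theta^k\le2d\theta^g\le\eta$.

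If $W\circ W=(\theta/3)B$, then $W$ lies in the DAGMA domain and $h_{\det}(W)\le\eta$. If $W\circ W=(g\theta/(3e))B$, then $k!\ge(k/e)^k$ gives

$$h_{\exp}(W)\le d\sum_{k\ge g}(g\theta/k)^k\le\eta.$$

The squared distances are $\theta\operatorname{fas}(\Gamma)/3$ and $g\theta\operatorname{fas}(\Gamma)/(3e)$, respectively. Lemma B.1 and Eq. (12) give the claimed bounds. $\square$

*The limit $1/2$ in Theorem 2.1.* Fix $a\in(0,1)$ and put $D=\log^2d$. Include each directed edge independently with probability $D/d$. For a fixed order, the number of backward edges is binomial with mean $(d-1)D/2$. Apply a Chernoff bound with relative deviation $(\log d)^{-1/4}$, and take a union bound over the $d!$ orders. With probability tending to one, every order has at least $(1/2-o(1))dD$ backward edges.

The expected number of $k$-cycles is at most $D^k$. Let $k_0=\lfloor\sqrt{\log d}\rfloor$, and give each edge weight $a/D$. The expected number of cycles of length at most $k_0$ is $d^{o(1)}$. The expected total weight of the longer cycles is at most $a^{k_0}/(1-a)=o(1)$. Delete one edge from each short cycle. By Markov's inequality, some resulting matrix $A$ satisfies

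$$\operatorname{fas}(A)\ge(a/2-o(1))\,d,\qquad \sigma:=\sum_QA^Q=o(1).$$

Expanding the determinant over families of disjoint cycles gives $|\det(I-zA)-1|\le e^\sigma-1$ for complex $|z|\le1$. For large $d$, the spectral radius of $A$ is therefore below one, and $-\log\det(I-A)=o(1)$. The entrywise square root of $A$ is accepted at any fixed tolerance. Let $a\uparrow1$. $\square$

*Proof of Theorem 2.2.* We recall the vanishing argument of Anonymous (2026, Theorem 2.1). Restrict $H$ to matrices supported on $\Gamma$. It vanishes on every coordinate subspace with fewer than $g$ edges. Each monomial in its Taylor series at zero therefore involves at least $g$ distinct edges.

If $H$ is a nonnegative scalar, its lowest nonzero homogeneous part is nonnegative. The vertices of that part's Newton polytope have even coordinates, so its degree is at least $2g$.

The map $f(z)=H(zB/6)$ is holomorphic on the unit disc, has norm at most $d$, and vanishes to order at least $g$ at zero. The Schwarz lemma gives $\|f(z)\|\le d|z|^g$. Thus $zB/6$ is accepted for $z=(\eta/d)^{1/g}$. Its squared distance is $z^2\operatorname{fas}(\Gamma)/36$, and Eq. (12) gives the claim. For a nonnegative scalar, use the order $2g$ and $z=(\eta/d)^{1/(2g)}$. $\square$

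### B.4 Precision and pruning

*Proof of Corollary 2.3.* Put $y=\varepsilon d$. Suppose that $L\ge C_1\gamma(y)/\varepsilon$ with $C_1\ge1$. Then $x=d/L$ satisfies $x\le y$ and $x\gamma(x)\le y/C_1$. Equation (11) gives

$$\Phi_{\det}\le C(1+x\gamma(x))\le C(1+y/C_1).$$

This is at most $y$ once $C_1$ and $y$ exceed $2C$.

For the converse, take $q=c_1\ell(y)/\varepsilon$ with $0<c_1\le1$. Since $\log d\le\ell(y)(1+\log(1/\varepsilon))$, we have $\max\{8,\log d\}\le q\le d$ whenever $y\ge2$ and $\varepsilon$ is small enough in terms of $c_1$. Also

$$\ell(d/q)\ge\ell(y/\ell(y))\ge\ell(y)/2.$$

If $L\le q$, monotonicity in the tolerance and Theorem 2.2 give

$$\Phi_H(d,\eta)\ge\Phi_H(d,e^{-q})\ge c\,(d/q)\,\ell(d/q)\ge cy/(2c_1).$$

This exceeds $y$ when $c_1$ is small. The statement about NOTEARS follows from the bound $\Phi_{\exp}\ge cd\,e^{-L/d}$ in Eq. (3). $\square$

*Proof of Proposition 3.2.* Let $m$ be the largest power of two not exceeding $d/8$. Take a complete binary out-tree and a complete binary in-tree, each with $m$ leaves. Join the leaves of the first to those of the second by a directed perfect matching. Join the root of the in-tree to the root of the out-tree by a directed path through all remaining nodes. Give the matching edges weight $1/20$ and all other edges weight $1/10$.

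There are exactly $m$ cycles, one for each matching edge. Each contains the return path and has length at least $d/2$. The row sums of $W\circ W$ are below one. No two cycles are disjoint, so $\det(I-W\circ W)=1-\sigma$ with $\sigma\le m10^{-d}$. Therefore

$$h_{\exp}(W)\le h_{\det}(W)\le2\sigma\le e^{-d}.$$

Deleting one edge of the return path costs $1/100$ and leaves a DAG. However, the unique lightest edge of each cycle is its matching edge. Both pruning rules delete all $m\ge d/16$ of these, at a cost of $1/400$ each. $\square$

## C Proofs of the Score Bounds

### C.1 Proof of Theorem 4.1(i)

**Deletion costs.** First set to zero each column $w_j$ of $W$ whose squared-error term exceeds that of the zero column. This increases neither $F$ nor the magnitude of any cycle product. Afterwards, $(e_j-w_j)^\top\Sigma(e_j-w_j)\le1$ for every $j$. Hence

$$\|w_j\|^2\le\kappa,\qquad\|\Sigma(e_j-w_j)\|^2\le1.$$

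Put $G=\Sigma(I-W)$. Using entrywise absolute values, define

$$M=|G|+|W|,\qquad A=|W|\circ M.$$

The column sums of $M\circ M$ are at most $4\kappa$.

Let $W_E$ be the restriction of $W$ to an edge set $E$. Expanding the quadratic gives

$$F(W-W_E)-F(W)\le\langle G,W_E\rangle+\tfrac12\|W_E\|_F^2\le\sum_{e\in E}A_e.$$

It suffices to find a light feedback arc set for $A$.

**Transferring the cycle bound.** Suppose that, for some $s\ge1$ and $J\ge8$,

$$\sum_{Q\ni v}s^{-|Q|}(W\circ W)^Q\le e^{-J}\qquad\text{for every }v.\tag{13}$$

Under $M\circ M$, the $k$-cycles through $v$ have total weight at most $((M\circ M)^k)_{vv}\le(4\kappa)^k$. The Cauchy–Schwarz inequality therefore gives

$$Z(tA)\le e^{-J/2}\Big(\sum_k\frac{(4\kappa st^2)^k}{(k!)^2}\Big)^{1/2}\le\exp\big(-J/2+2t\sqrt{\kappa s}\big).$$

Choose $t$ so that $2t\sqrt{\kappa s}=\min\{J/4,d\}$. Apply Theorem 3.1 to $tA$, with exponent $J/2-\min\{J/4,d\}\ge J/4\ge2$. It finds a feedback arc set whose weight under $A$ is at most

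$$C\sqrt{\kappa s}\,(1+d/J)\,\gamma(d/J)\,e^{-J/(2d)}.\tag{14}$$

**DAGMA.** Equation (13) holds with $s=1$ and $J=L$. If $L\ge\log d$, then Eq. (14) proves the claim. Otherwise, return $W'=0$. Since $F\ge0$ and $F(0)\le d/2$, Eq. (10) and the bound $\eta^{1/(2d)}\ge1/e$ show that this suffices.

**NOTEARS.** Put $J=L/(2\log L)$. If $J<\max\{8,\log d\}$, then $\tilde g\le32\log d$, and $W'=0$ again suffices.

Otherwise $\tilde g=\min\{d,4J\}$. Under $W\circ W$, the $k$-cycles through $v$ have total weight at most $\min\{k!\,\eta,\ \kappa^k\}$. For $k\le J$, we have $k!\le L^J=e^{L/2}$. With $s=e^2\kappa$, the left side of Eq. (13) is thus at most

$$e^{-L/2}\sum_{k\ge2}e^{-2k}+\sum_{k>J}e^{-2k}\le e^{-J}.$$

Equation (14) completes the proof. $\square$

### C.2 Proof of Theorem 4.1(ii)

**The covariance.** Take $\Gamma$ from Lemma B.1, with $q\in[\log d,d]$ to be chosen below. Its underlying undirected graph has maximum degree at most six. Greedy coloring gives a proper edge coloring $\chi$ with values in $\{0,\dots,10\}$. For a small absolute constant $\beta>0$, put

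$$W_e=\beta\,2^{-\chi(e)/2}\quad(e\in\Gamma),\qquad\Sigma_0=(I-W)^{-\top}(I-W)^{-1},$$

with all other entries of $W$ zero. Then $\|W\|_{\rm op}\le3\beta$. Under $\Sigma_0$, the least-squares score of $W$ is $d/2$. In operator norm,

$$\Sigma_0=I+W+W^\top+W^2+W^\top W+(W^\top)^2+O(\beta^3).$$

Here and below, the error constants do not depend on $d$ or $\Gamma$.

**The score of an order.** Fix a node order. Let $P$ be the set of predecessors of node $j$, and let $v_j$ be the residual variance from regressing $j$ on $P$. Since $\Gamma$ has no two-cycles,

$$(\Sigma_0)_{jj}=1+\sum_iW_{ij}^2+O(\beta^3).$$

Moreover, $(\Sigma_0)_{Pj}=(W+W^\top)_{Pj}+O(\beta^2)$ in Euclidean norm, and $((\Sigma_0)_{PP})^{-1}=I+O(\beta)$ in operator norm. The Schur complement formula gives

$$v_j-1=\sum_{i\notin P}W_{ij}^2-\sum_{i\in P}W_{ji}^2+O(\beta^3).$$

The two sums run over exactly the backward edges incident with $j$. These edges have distinct colors. If there is at least one, their signed sum has magnitude at least $2^{-10}\beta^2$. For small $\beta$, it follows that $|v_j-1|\ge2^{-11}\beta^2$ at every node incident with a backward edge. There are at least $\operatorname{fas}(\Gamma)/3$ such nodes. We may also assume that every $v_j$ lies in $[1/2,3/2]$.

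Because $W$ is nonnegative,

$$\sum_j\log v_j=\log\det\Sigma_0=2\sum_{k\ge1}\frac{\operatorname{tr}W^k}{k}\ge0.$$

Therefore

$$\sum_j(v_j-1)\ge\sum_j(v_j-1-\log v_j)\ge\frac15\sum_j(v_j-1)^2\ge c\operatorname{fas}(\Gamma).$$

Every DAG compatible with the order has score at least $\frac12\sum_jv_j$. The order was arbitrary, so $W$ beats every DAG by at least $c\operatorname{fas}(\Gamma)$.

For small $\beta$, both the norm and the condition number of $\Sigma_0$ are at most two. Setting $\Sigma=\Sigma_0/\|\Sigma_0\|_{\rm op}$ gives $\kappa=2$ and loses at most a factor of two in the gap.

**Acceptance.** Suppose that $L\le d$, and take $q=g\ge\max\{L,\log d\}$. For $H\in\mathcal H_d$, apply the Schwarz argument of Appendix B.3 to $z\mapsto H(zW/(6\beta))$. If $6\beta\le e^{-2}$, then

$$\|H(W)\|\le d(6\beta)^g\le e^{-g}\le\eta.$$

Now suppose that $2L/\log L\le d$, and take $q=\tilde g$. Then $q\ge2L/\log L\ge\sqrt L$, so $q\log q\ge L$. For small $\beta$,

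$$h_{\exp}(W)\le d\sum_{k\ge q}\frac{(3\beta^2)^k}{k!}\le2d\Big(\frac{3e\beta^2}{q}\Big)^q\le q^{-q}\le\eta.$$

In both cases $W$ is accepted, and Lemma B.1 gives the stated gap. $\square$
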